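# Asymptotically A-optimum Semi-regular Bipartite Designs down to Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the $d=(v_1-1)(v_2-1)$ interaction contrasts of effects on the edges of $K_{v_1,v_2}$ from $N$ sums over subgraphs. A semi-regular spanning bipartite block design is A-optimum for this problem, but it exists only for special parameters. We prove that, as $d\to\infty$, designs with semi-regular spanning blocks attain the same bound up to a factor $1+o(1)$. This holds uniformly for all $v_1,v_2$, all feasible degrees with edge density $0<p<1$, and all $N\ge d$. It includes saturated designs made of perfect matchings, for every large order. If $p$ is bounded away from $0$ and $1$, all $d$ eigenvalues of the information matrix can be made asymptotically equal. The designs need not be equireplicate or exactly balanced, and no rate of convergence is given.

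**Keywords.** spanning bipartite block design, A-optimum, saturated design, ordered design, cyclotomy, deep learning

**AMS classification.** 62K05, 62K10, 05B05, 05B20

## 1 Introduction

Let $K_{v_1,v_2}$ be the complete bipartite graph with parts $V_1,V_2$, and let each edge carry an unknown effect $\tau_{ij}$. An experiment has $N$ runs. Run $t$ selects a subgraph, written as a $v_1\times v_2$ $(0,1)$-matrix $x_t$, and returns
$$y_t=\langle x_t,\tau\rangle+\nu_t,\qquad \sum_j\tau_{ij}=\sum_i\tau_{ij}=0. \tag{1}$$
The errors $\nu_t$ are independent, with mean $0$ and variance $1$. There are $d=(v_1-1)(v_2-1)$ free parameters, so $N\ge d$ is necessary. A design with $N=d$ is *saturated*.

Chisaki, Fuji-Hara and Miyamoto [3] introduced this model and the spanning bipartite block design (SBBD). They proved that a semi-regular SBBD is A-optimum. From a BIBD with $v$ points and a prime power number $b$ of blocks, they constructed one on $K_{b,v}$ with $N=b(b-1)$. This is close to saturation only when $b$ is close to $v$. Further constructions of SBBDs appear in [4]. In practice $v_1,v_2,N$ and the degrees are prescribed, and divisibility alone excludes an SBBD for most prescriptions. The question is how much precision must then be lost.

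**Example 1.1.** Let $v_1=v_2=n$, and let the blocks be perfect matchings. An SBBD is then an ordered design, so $n(n-1)$ divides $N$. The case $N=n(n-1)$ is equivalent to a projective plane of order $n$. At $N=(n-1)^2$ there is no SBBD, and the sum of the variances of the basic contrasts is at least $n-1$. Our theorem gives $(n-1)^2$ matchings for which it is $(1+o(1))n$, as $n\to\infty$ through all integers.

We prove that asymptotically nothing is lost, for any feasible degrees and any $N\ge d$ (Theorem 3.2). For comparison, the general rounding theorem for the A-criterion [10] loses a factor $N/(N-d+1)$, which equals $d$ at saturation. The general existence theorem for exactly balanced structures [8] needs $N$ to be a large power of the dimension. Well-conditioned square $\pm1$ matrices of every order were found in [5], and matrices with condition number $1+o(1)$ in [1]. Those results concern density $1/2$ and impose no degrees.

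The main difficulty is the sparse case. We first measure interactions inside small dense rectangles. We then join the rectangles, scale by scale, using a vanishing fraction of the runs. Finally, we make the mean of each batch of runs estimate one more contrast, so that no run is wasted.

Several tools are borrowed. In Section 4.1, the iteration defining $G$ and the plan of equalizing and then packing Fourier modes come from the work on flat Littlewood polynomials [11], although no result of that paper is used. Trimming a nearly orthogonal matrix and then rounding it at random follows [1]. Rounding along cycles is from [6].

Section 2 defines the designs, and Section 3 states the optimality theorem. Section 4 contains the constructions that prove it. Section 5 gives a consequence for DropConnect.

## 2 Semi-regular Designs

The points of $V_1$ and $V_2$ are called *rows* and *columns*, and the edges are called *cells*.

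**Definition 2.1.** A *grid* is a triple $(v_1,v_2,p)$ with $0<p<1$ such that $k_1=pv_2$ and $k_2=pv_1$ are integers. A *block* is a $v_1\times v_2$ $(0,1)$-matrix with row sums $k_1$ and column sums $k_2$. A *semi-regular design* is a list of $N$ blocks.

Every block satisfies the spanning condition of [3]. We write
$$D=v_1v_2,\qquad K=pD,\qquad \lambda=p(1-p)D/d.$$
Let $L$ be the space of matrices with zero row and column sums, and let $P$ be the orthogonal projection onto $L$. The *interaction* of a matrix on a rectangle $I\times J$ is the corresponding projection of its restriction to that rectangle. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

**Definition 2.2.** The *information matrix* of a design is the operator $C=\sum_t(Px_t)(Px_t)^T$ on $L$, where blocks are regarded as vectors. The *A-value* is $\Phi=\operatorname{tr}C^{-1}$.

By the Gauss–Markov theorem, $\Phi$ is the minimum of $\mathbb E|\hat\tau-\tau|^2$ over linear unbiased estimators.

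## 3 Optimality

**Lemma 3.1.** Every list of $N$ subgraphs with $NK$ edges in total has $\operatorname{tr}C\le dN\lambda$ and $\Phi\ge d/(N\lambda)$.

*Proof.* A subgraph of density $p_t$ has $|Px_t|^2\le Dp_t(1-p_t)$. Concavity gives the first inequality. The inequality of the arithmetic and harmonic means gives the second. ∎

A semi-regular SBBD has $C=N\lambda\,\mathrm{Id}$ and attains these bounds [3].

**Theorem 3.2.** For every $\varepsilon\in(0,1)$ there is $d_0$ such that the following hold for every grid with $d\ge d_0$ and every $N\ge d$.

1. Some semi-regular design with $N$ blocks has $\Phi\le(1+\varepsilon)\,d/(N\lambda)$.
2. If $\varepsilon\le p\le1-\varepsilon$, some semi-regular design with $N$ blocks has all eigenvalues of $C$ between $(1-\varepsilon)N\lambda$ and $(1+\varepsilon)N\lambda$.

*Proof.* Part 2 is contained in Theorem 4.6 below. It implies part 1 when $p$ is bounded away from $0$ and $1$. Complementing all blocks does not change $C$, so it remains to treat small $p$. Theorem 4.9 does this for $d\le N\le2d$. A larger $N$ is a sum of numbers in this range. We concatenate the corresponding designs and use the convexity of $C\mapsto\operatorname{tr}C^{-1}$. ∎

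By Lemma 3.1, the designs in part 1 are asymptotically A-optimum among all $(0,1)$-designs with the same numbers of runs and of ones. They are also asymptotically D-optimum, since $(\det C)^{1/d}\ge d/\Phi$. We do not impose the equal replication condition (C1) of [3].

**Example 3.3.** Part 2 is false without a restriction on $p$. Take perfect matchings of $K_{n,n}$, $N=\lfloor3n^2/2\rfloor$ and $\varepsilon=0.1$, and suppose that the conclusion holds. Let $n_e$ and $n_{ef}$ count the blocks containing the cell $e$ and the cells $e,f$. As a matrix indexed by cells,
$$C_{ef}=n_{ef}-p(n_e+n_f)+Np^2.$$
The diagonal entries give $|pn_e-1.5|\le0.15+o(1)$. Since $n_{ef}$ is an integer, $|C_{ef}|\ge0.2-o(1)$. Hence $|C-N\lambda P|\ge(0.2-o(1))n^2$. The eigenvalue bounds allow only $(0.15+o(1))n^2$.

## 4 Constructions

### 4.1 Nearly orthogonal arrays with prescribed entries

We use two known results.

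**Property 4.1.** Let the rows $\xi_t$ of a random matrix be independent and finitely supported. Suppose that $\sum_t\mathbb E\xi_t\xi_t^T\preceq a\,\mathrm{Id}$ and that $\mathbb E|\xi_t|^2\le a$ for all $t$. Then the matrix has operator norm at most $2\sqrt a$ with positive probability.

This is [9, Theorem 1.4], after adding deterministic rows to obtain equality in the first condition.

**Property 4.2.** Fix a positive integer $e$ and nonzero, pairwise non-proportional integer linear forms $\varphi_1,\dots,\varphi_M$. For every sufficiently large prime $q\equiv1\pmod e$, there is a point over $\mathbb F_q$ at which the forms take values in any prescribed cosets of the $e$-th powers in $\mathbb F_q^*$.

On a suitable integer line the forms become $\alpha_j(x-\beta_j)$ with distinct $\beta_j$. For these, the statement is the usual cyclotomic consequence of Weil's bound [2, 13].

A *law* will mean a finitely supported distribution on some $\mathbb R^m$ with mean $0$ and covariance $\mathrm{Id}$.

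**Lemma 4.3.** For every law and every $\eta>0$ there is a trigonometric polynomial on a torus,
$$F(z)=\sum_{a\in A}\sqrt2\,w_a\cos(2\pi a\cdot z),\qquad w_a\in\mathbb R^m\setminus\{0\},$$
where $A$ consists of at least two primitive, pairwise non-parallel integer vectors, with the following properties.

(a) For each $z$ there is a random point $Y_z$ of the support of the law with $|\mathbb EY_z-F(z)|\le\eta$ and $\mathbb E|Y_z-\mathbb EY_z|^2\le U(z)$. Here $U$ is a trigonometric polynomial of mean at most $\eta$, whose frequencies are differences of elements of $\pm A$.

(b) There is a finite list of $m$-tuples from $A$ in which each $a$ fills the same fraction $\rho_a>0$ of each position, and every tuple satisfies
$$\Big\|\frac1m\sum_{k=1}^m\frac{w_{a_k}w_{a_k}^T}{\rho_{a_k}}-\mathrm{Id}\Big\|\le\eta.$$

*Proof.* Divide the unit sphere into finitely many regions $R$ of small diameter, null boundary and positive normalized measure $\mu(R)$. Let $f:\{\pm1\}^n\to\mathbb R^m$ have independent values drawn from the law, and let $\hat f(T)$ be its Walsh coefficients.

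For distinct nonempty $T,T'$, the distribution of $2^{n/2}(\hat f(T),\hat f(T'))$ does not depend on the pair. It tends to that of two independent standard Gaussian vectors, and its moments stay bounded. By Chebyshev's inequality, the sum of $|\hat f(T)|^2$ over the coefficients with direction in $R$ tends to $m\mu(R)$ in probability. Also $\hat f(\emptyset)\to0$. Fix $n\ge2$ and $f$ for which these approximations are close. For $T\ne\emptyset$ put $c_T=\hat f(T)$, replacing any zero by a very short nonzero vector.

Define $G_0=0$ and
$$G_j=G_{j-1}+\tfrac12(1-G_{j-1}^2)\cos2\pi z_j.$$
Then $G_j$ is real and even, and $|G_j|\le1$. Each of its frequencies has a coordinate $\pm1$. The numbers $e_j=\int G_j^2$ satisfy $e_j\ge e_{j-1}+(1-e_{j-1})^2/8$, so $e_j\to1$. Take $G=G_j$ with $j$ large in terms of $n$ and $\eta$. With $n$ separate groups of variables, put
$$F(z)=\sum_{T\ne\emptyset}c_T\prod_{i\in T}G(z^{(i)}).$$
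Its frequencies are primitive. Let $A$ contain one of each opposite pair.

For (a), let $Y_z=f(x)$, where the $x_i$ are independent signs with means $G(z^{(i)})$. By the Efron–Stein inequality we may take $U=\max|f|^2\sum_i(1-G(z^{(i)})^2)$. The frequencies of $G(z^{(i)})$ lie in $\pm A$ because $c_{\{i\}}\ne0$.

For (b), each $w_a$ is parallel to the $c_T$ from which it arises. Assign $a$ to the region containing the direction of this $c_T$. The total of $|w_a|^2$ in $R$ is close to $m\mu(R)$. Take a uniformly random orthonormal basis. Independently replace each of its vectors by an $a$ assigned to the same region, with probability proportional to $|w_a|^2$. The resulting tuple is exchangeable, and its vectors $w_a$ are nearly orthogonal. Its marginal probabilities are $|w_a|^2/m$ up to a factor near $1$. Approximate its distribution by a rational exchangeable one with the same support. ∎

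**Lemma 4.4.** Fix finitely many laws and $\varepsilon>0$, and let $N$ be sufficiently large. Take any list of *factors*, each having one of these laws, with total dimension $n\le N-1$. Then there is an $N\times n$ matrix $Z$ which in each run gives each factor a value in the support of its law, and which satisfies
$$\big\|[\mathbf 1\mid Z]^T[\mathbf 1\mid Z]-N\,\mathrm{Id}\big\|\le\varepsilon N.$$

*Proof.* Apply Lemma 4.3 to each law with a small $\eta$. Implied constants depend only on the laws, and $N$ is large in terms of $\eta$.

*Linear forms.* Choose an integer $\sigma$ so divisible that, for each law, the numbers $s_a=\sigma/(m\rho_a)$ are integers and $M=(m/\sigma)\prod_as_a$ is a multiple of the length of the list in (b). Repeat that list to length $M$. The box $Q=\prod_a\{0,\dots,s_a-1\}$ has $\rho_aM$ lines in direction $a$, hence $M$ axis-parallel lines in all.

For $b\in A$ choose integer vectors $e_b,n_b$ with $b\cdot e_b=1$, $b\cdot n_b=0$, and $a\cdot n_b\ne0$ for all $a\in A\setminus\{b\}$. Let $y$ consist of a vector variable $y_0$ and scalar variables $y_{b,j}$. For $c\in Q$ put
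$$\psi(y,c)=y_0+\sum_by_{b,c_b}n_b.$$
The form $a\cdot\psi(y,c)$ depends only on the line through $c$ in direction $a$. These $M$ forms are pairwise non-proportional. The coefficients of $y_0$ distinguish directions, and the other coefficients distinguish parallel lines.

*Cyclotomy.* Number the laws $1,\dots,r$, with corresponding numbers $M_i$. Take the least prime $q\equiv1\pmod{2\prod M_i}$ for which
$$N_0:=\sigma q(q-1)/2\ge N+N^{2/3}.$$
The prime number theorem for arithmetic progressions, with its classical error term, gives $N_0-N\le N/\log^2N$.

Take subgroups $\mathbb F_q^*=H_0\supset\dots\supset H_r$ with successive indices $M_i$. For a subgroup $H$ containing $-1$, let $H^+$ represent $H/\{\pm1\}$. By Property 4.2, choose a point $y^i$ at which the values of the forms of law $i$ make a transversal $\Lambda_i$ of $H_i$ in $H_{i-1}$. Assign a law to each $h\in H_r^+$. Let $\Gamma_i$ be the union of the sets $h\prod_{j\ne i}\Lambda_j$ over those $h$ with law $i$. Then
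$$\text{the sets }g'\Lambda_i\text{ and }-g'\Lambda_i\quad(1\le i\le r,\ g'\in\Gamma_i)\text{ partition }\mathbb F_q^*. \tag{2}$$

Now consider law $i$, and let $H$ be the subgroup of index $M=M_i$. Label its cosets by the $M$ tuples of the list. For $1\le k\le m$, choose a point $y^{i,k}$ at which the forms lie in distinct cosets, so that the coset labelled $(a_1,\dots,a_m)$ receives a line in direction $a_k$.

*A square array.* The set of triples $(k,g,c)\in\{1,\dots,m\}\times H^+\times Q$ has size $N_0/q$ for every law. Identify these sets with one another. Index the runs by $(k,g,c,u)$ with $u\in\mathbb F_q$. Index the factors of law $i$ by $(g',c',u')\in\Gamma_i\times Q\times\mathbb F_q$. Their total dimension, over all laws, is $N_0$. Give each factor the value $F(\Theta)$, where
$$\Theta=\frac{u\,g'\psi(y^i,c')+u'g\,\psi(y^{i,k},c)}q+\sum_b\frac{c_bc'_b}{s_b}\,e_b.$$
Call this square matrix $Y_0$.

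To compute $Y_0^TY_0$, expand $F$ into exponentials. By (2), summation over $u$ kills the product of one term with the conjugate of another, unless they have the same law, the same $g'$, the same frequency $\pm a$, and indices $c',c''$ on the same line in direction $a$. Summation over $c_a$ then forces $c'=c''$, because $a\cdot\psi(y^{i,k},c)$ does not depend on $c_a$.

Thus $Y_0^TY_0$ is block diagonal with respect to $(i,g',c')$. Within such a block, the $m\times m$ entry at $(u',u'')$ is
$$\frac q2\sum_{\omega\in\mathbb F_q^*}e^{2\pi\sqrt{-1}\,\omega(u'-u'')/q}\sum_ks_{a_k}w_{a_k}w_{a_k}^T,$$
where $(a_k)$ labels the coset of $\omega$. By (b), $Y_0^TY_0$ equals $N_0(\mathrm{Id}+O(\eta))$ on vectors with zero sums over $u'$. It vanishes on vectors constant in $u'$.

Let $W$ be the orthogonal Hartley matrix of order $N_0/q$. Its first column is constant, and its entries are at most $\sqrt{2q/N_0}$ in absolute value. Put
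$$Y=Y_0+\sqrt{N_0}\,W\otimes(\mathbf 1\mathbf 1^T/q).$$
The added entries are at most $\sqrt{2/q}$ in absolute value. The added columns are constant in $u$, so they are orthogonal to the columns of $Y_0$. Hence $Y^TY=N_0(\mathrm{Id}+O(\eta))$. All columns of $Y$ have sum zero, except $q$ columns belonging to one $h$.

*Trimming.* Each $h$ accounts for $o(N^{2/3})$ columns. We can therefore assign the laws so that the required factors occur outside the exceptional $h$. Let $\tilde Y$ consist of $\mathbf 1$ and their $n$ columns.

Put $r'=N_0-N$. At least $r'+1$ columns are unused. Take $r'$ orthonormal vectors which are supported on $r'+1$ unused coordinates and orthogonal to $Y^T\mathbf 1$. Multiply them by $Y/\sqrt{N_0}$ to obtain an $N_0\times r'$ matrix $B$. Then
$$B^TB=\mathrm{Id}+O(\eta),\qquad\|B^T\tilde Y\|=O(\eta\sqrt N),$$
and each row of $B$ has norm $O(1/\log N)$.

Choose one random run from each of $r'$ disjoint sets of $\lfloor N_0/r'\rfloor$ runs. Property 4.1 gives a set $T$ of $r'$ runs for which $\|B_T\|=O(1/\log N)$. With a diagonal matrix $\Sigma$ of signs, put
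$$Y'=\tilde Y_{T^c}+B_{T^c}\Sigma\tilde Y_T.$$
This matrix has $N$ rows, and expansion gives $Y'^TY'=\tilde Y^T\tilde Y+O(\eta N)$. By Hoeffding's inequality and a union bound, some $\Sigma$ makes every entry of the second summand $O(\log^{-1/2}N)$. Reset the first column to $\mathbf 1$, which changes the matrix by $o(\sqrt N)$ in norm.

*Rounding.* Put $\delta=\sqrt\eta$. Treat all pairs of a run and a factor independently. With probability $1-\delta$ use $Y_\Theta$. Otherwise use a random support point, distributed so that the overall mean is $1-\delta$ times the entry of $Y'$. This requires a mean of size $O(\eta/\delta)$, which is possible because $0$ is interior to the convex hull of the support.

The variance of an entry is at most $U(\Theta)+O(\delta)$. For either of the points $y^i,y^{i,k}$ and any $c$, the values $a\cdot\psi$ with $a\in\pm A$ are distinct. So the average of $U(\Theta)$ over $u$, or over $u'$, is $\int U\le\eta$. The variances in each run, and those in each factor, therefore sum to $O(\delta N)$. Property 4.1 gives a rounding error of norm $O(\sqrt{\delta N})$. Take $\eta$ small. ∎

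### 4.2 Designs with dense blocks

**Lemma 4.5.** Let $0<\beta<1/4$, and let $v_2$ be large in terms of $\beta$. Suppose that a $v_1\times v_2$ matrix $y$ has integer row and column sums and entries in $[2\beta,1-2\beta]$. Then there is a random $(0,1)$-matrix $x$ with the same sums such that
$$\mathbb Ex=y,\qquad\operatorname{Cov}x\preceq4\operatorname{diag}\big(y_e(1-y_e)\big)+2\beta\,\mathrm{Id}.$$

*Proof.* Let $z$ be a $(0,\pm1)$-vector supported on $l$ non-integer coordinates of a given vector. A *move* goes in direction $z$ or $-z$ until one of these coordinates is an integer, with probabilities that give mean zero. The shorter step has probability at least $1/2$. The covariance of a move is at most $l$ times its own diagonal, and the covariances of successive moves add.

Put $h=\lceil2/\beta\rceil$. Split the rows into strips of between $h$ and $2h$ rows, using a single strip if $v_1<h$. At each boundary $b$ between strips, take the vector of column sums above the boundary. Its total is an integer. Round it by moves on pairs of coordinates that preserve the total, independently for different $b$. The error $\xi_b$ has entries in $(-1,1)$ and covariance at most $\frac12\mathrm{Id}$. Put $\xi_b=0$ at the two outer boundaries.

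Spread $\xi_b-\xi_{b-1}$ equally over the rows of strip $b$. Entries change by at most $2/h\le\beta$, and the covariance of the change is at most $(2/h)\mathrm{Id}$. Every strip now has integer row and column sums.

In each strip choose a uniformly random set $R$ of $\lfloor\sqrt{v_2}\rfloor$ columns. Make alternating moves along cycles of non-integer cells, in three phases.

First use $4$-cycles outside $R$ as long as possible. A column with a non-integer cell has at least two. At the end no two columns outside $R$ share two such rows, so at most $4h^2$ non-integer cells remain outside $R$.

Next take two of these cells in one column, complete them to a $4$-cycle in an untouched column of $R$, and move. Repeat until none remains or $R$ is exhausted. Consider the number of these cells plus the sum of $x_e(1-x_e)$ over them, where $x$ is the current matrix. This quantity starts below $5h^2+1$, and each move lowers its expectation by at least $2\beta^2$. Indeed, either both steps have length at least $\beta$, or the shorter step makes an outside cell an integer. Thus $R$ is exhausted with probability $O_\beta(1/|R|)$.

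Finally use arbitrary cycles, which have length at most $4h$, until all cells are integers. A given cell is still non-integer at the start of this phase with probability $O_\beta(v_2^{-1/2})$. So this phase contributes at most $\beta\,\mathrm{Id}$ to the covariance. The $4$-cycle moves contribute at most $4\operatorname{diag}(\operatorname{Var}x_e)$. ∎

The next theorem treats several grids in the same runs. We need this form in Section 4.3.

**Theorem 4.6.** For every $\varepsilon\in(0,1/2)$ there is $N_*$ with the following property. Take any finite family of grids with densities in $[\varepsilon,1-\varepsilon]$ and parameters $d_i,\lambda_i,L_i$. Let $N\ge\max(N_*,1+\sum d_i)$. Then there are blocks $x_{t,i}$ such that, for all $b\in\mathbb R$ and $\tau_i\in L_i$,
$$\frac1N\sum_{t=1}^N\Big(b+\sum_i\langle x_{t,i},\tau_i\rangle\Big)^2=(1\pm\varepsilon)\Big(b^2+\sum_i\lambda_i|\tau_i|^2\Big). \tag{3}$$
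For a single grid with $d\ge N_*$, the statement restricted to $b=0$ also holds for $N=d$.

*Proof.* Choose in turn $\delta$ small, $\ell$ large and $v_*$ large. Implied constants depend only on $\varepsilon$.

Permuting the rows and columns of a matrix at random makes its interaction a random vector with mean zero and scalar covariance, by Schur's lemma. So on a grid with both sides at most $v_*$, the vector $\lambda^{-1/2}Px$ for a uniform block $x$ has one of finitely many laws. Each such grid will be one factor.

Consider any other grid, say with $v_2\ge v_1$ and $v_2>v_*$. Halve each $V_j$ repeatedly, as evenly as possible, down to single points. Each split gives a unit vector with sum zero that is constant on the two halves and zero elsewhere. The products of these Haar vectors form an orthonormal basis of $L$.

Call the parts at the first depth where all sizes are at most $2\ell$ *groups*. A group has at least $\ell$ points or is all of $V_1$. The products in which both splits lie within groups span the interaction spaces of the rectangles formed by two groups. The other products $w$ satisfy, by a geometric series,
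$$\sum_w|w_e|=O(\ell^{-1/2})\quad\text{for every cell }e.$$

On an $a\times a'$ rectangle formed by two groups, take a $(0,1)$-matrix $x$ with column sums $\lfloor pa\rfloor$ and row sums as equal as possible. Permute its rows and columns at random. Its interaction has entries $x_e-p+O(1/\ell)$ and covariance $(1+O(1/\ell))\lambda\,\mathrm{Id}$. After normalization, only finitely many laws arise. Take one factor for each rectangle, and one factor with values $\pm1$ for each $w$.

The total dimension is $\sum d_i$, so Lemma 4.4 applies. In run $t$, let $z_t\in L$ be the sum of the selected interactions on the rectangles and of the selected terms $\pm\sqrt\lambda\,w$. Put
$$y_t=p\mathbf 1\mathbf 1^T+(1-\delta)z_t.$$
These matrices have the required row and column sums. Together with the blocks of the small grids, they satisfy (3) with error $O(\delta)$. Their entries lie in $[0,1]$, at distance between $\varepsilon\delta/2$ and $\delta$ from $\{0,1\}$.

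Round them independently by Lemma 4.5, with $\beta=\varepsilon\delta/4$. The error in a run has covariance $O(\delta)\mathrm{Id}$ and lies in $\bigoplus L_i$, which has dimension at most $N$. By Property 4.1, some outcome has an error matrix of norm $O(\sqrt{\delta N})$. This proves (3).

For the last assertion, use the constant column in Lemma 4.4 as the sign of one product $w$. ∎

### 4.3 Designs with sparse blocks

We need one lemma to complete partial blocks and one to join rectangles.

**Lemma 4.7.** Prescribe degrees at most $k_1$ on $V_1$ and at most $k_2$ on $V_2$, with the same total $T$. Forbid at most a fraction $\phi$ of the cells in each row and each column. If $T>2(\phi+p)K$, some subgraph has these degrees and avoids the forbidden cells.

*Proof.* Take a largest allowed subgraph not exceeding the degrees. Suppose that row $i$ and column $j$ are deficient. Let $A$ be the set of columns whose cell in row $i$ is used or forbidden. Define the set $B$ of rows similarly from column $j$.

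Each column $j'\notin A$ has its full degree, or we could add $(i,j')$. Each of its edges $(i',j')$ has $i'\in B$, or we could replace that edge by $(i,j')$ and $(i',j)$. Hence $T\le|A|k_2+|B|k_1\le2(\phi+p)K$, a contradiction. ∎

**Lemma 4.8.** Let $M\ge4$ be a power of two, and let $n\ge M^2$. The space $\mathbf 1^\perp\subset\mathbb R^n$ has a basis of $(0,\pm1)$-vectors $u$, each with support of size at most $2M$ meeting $O(M)$ other supports, with the following property. From the values $\langle u,\delta\rangle$, observed with uncorrelated errors of variance $1$, any $\delta\in\mathbb R^n$ can be estimated modulo constants with total mean square error $O(n/M)$.

*Proof.* Take $r=\lfloor n/M\rfloor$ disjoint sets of size $M$. On each, use the nonconstant rows of a Sylvester Hadamard matrix. These estimate the deviations from the set means, with covariance at most $\mathrm{Id}/M$.

Identify the sets with the vertices of a graph of maximum degree at most $4$ whose Laplacian $\Delta$ has spectral gap at least an absolute positive constant [7]. Give each end of each edge its own quarter of the corresponding set. For a set $S$, let $u_S$ be $1$ on the quarters at the near ends of its edges and $-1$ on those at the far ends. Then $\sum_Su_S=0$. Use all the $u_S$ except one. The omitted value is recovered from the others with variance $r-1$.

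Let $\bar\delta$ be the vector of set means. Then $\langle u_S,\delta\rangle$ is $(M/4)(\Delta\bar\delta)_S$ plus a combination of deviations, and that combination is estimated with variance at most $2$. Thus $(M/4)\Delta\bar\delta$ is estimated with total mean square error $O(r)$. The set means, modulo constants, therefore contribute $O(r/M)$ to the error in $\delta$.

Finally, attach the fewer than $M$ remaining points to distinct covered points, using differences of two unit vectors. The total error is $O(r+M)$. There are exactly $n-1$ vectors, so they form a basis. ∎

**Theorem 4.9.** For every $\varepsilon>0$ there is $p_0>0$ such that every grid with $p\le p_0$ has, for each $N$ with $d\le N\le2d$, a semi-regular design with $N$ blocks and $\Phi\le(1+\varepsilon)d/(N\lambda)$.

*Proof.* Fix a small $\theta>0$, and then let $p$ be small in terms of $\theta$. Note that $v_1,v_2\ge1/p$. Put
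$$\gamma=\theta^5,\quad S=\theta^{-50},\quad m=\lceil c\theta^2K\rceil,\quad W_0=\frac{1+C_0\theta}{Np},\quad W=\frac{C_0}m.$$
Here $c$ is a small and $C_0$ a large absolute constant. All implied constants are absolute. We choose a basis of contrasts, arrange it in batches of runs, and then analyse an estimator.

**Step 1. Contrasts on tiles.** Let $g$ be the power of two for which $s_0=1/(pg)$ lies in $[S,2S)$. Put $\ell=\lfloor(1-\gamma)s_0\rfloor$. Halve $V_1$ and $V_2$ repeatedly, as evenly as possible, into $g$ parts $I_a$ and $J_b$. Their sizes are $s_0k_2+O(1)$ and $s_0k_1+O(1)$.

In the *tile* $I\times J=I_a\times J_b$, order the rows cyclically from position $\lfloor b|I|/g\rfloor$, and the columns from position $\lfloor a|J|/g\rfloor$. The first $\ell k_2$ rows and $\ell k_1$ columns form the *core*. Let $I^1,J^1$ be the first halves of the rows and columns, rounded up. A row $i\notin I^1$ has the *partner* $i^*\in I^1$ that comes $|I^1|$ places earlier. Define partners of columns in the same way.

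We use the interaction on the core, together with the following *small contrasts*.

- For each row $i$ outside the core, use $(\mathbf e_i-\mathbf e_{i^*})u^T$, where $u$ runs over a basis of the vectors on $J^1$ with sum zero. If $k_1\ge4$, take the basis of Lemma 4.8 with $M=4$. If $k_1\le3$, then $|J|=O(S)$, and we take the differences along the edges of a balanced binary tree. In both cases the error in the sense of Lemma 4.8 is $O(|J|\log S)$.
- For each column outside the core, use the transposed construction on $I^1$.
- Call a cell $(i,j)$ outside the core *pendant* if $i\notin I^1$ and $j\notin J^1$. For each pendant cell use the *switch* $(\mathbf e_i-\mathbf e_{i^*})(\mathbf e_j-\mathbf e_{j^*})^T$.

These contrasts extend $\tau$ from the core to the whole tile, modulo row and column effects. Their number is the dimension of the interaction space of the tile, so they form a basis of it. They have three further properties.

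(F1) The positive and negative parts of a small contrast are graphs of bounded size with the same degrees. These degrees are at most $\min(4,k_1)$ on $V_1$ and $\min(4,k_2)$ on $V_2$.

(F2) Each cell lies in $O(1)$ small contrasts. Each row meets $O(\gamma v_2)$ of them, and each column meets $O(\gamma v_1)$. Indeed, by the cyclic shifts, a point is outside the core, or is the partner of such a point, in only $O(\gamma g)$ tiles.

(F3) The switches have disjoint sets of cells, and a tile has $\Theta(\gamma|I||J|)$ of them. A pendant cell lies in no core and in no small contrast except its own switch.

**Step 2. Merging the tiles.** Reverse the halvings, alternating between stages that merge column parts and stages that merge row parts. We describe the first kind, and the second is its transpose.

A stage merges rectangles $I\times J$ and $I\times J'$ with $|I|=\Theta(sk_2)$ and $|J|,|J'|=\Theta(sk_1)$. Each scale $s=s_0,2s_0,\dots,1/(2p)$ occurs in two stages. Put $w=\lceil s^{3/4}\rceil$. Take sets $J_0\subset J$ and $J_0'\subset J'$ of size $w$, to be chosen below. Apply Lemma 4.8 on $I$ with $M=\Theta(s^{1/4})$. The *merging contrasts* are
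$$u\,(\mathbf 1_{J_0}-\mathbf 1_{J'_0})^T/w.$$
There are $|I|-1$ of them, which is the increase in dimension. Call $I\times(J_0\cup J_0')$ the *support* of the merge. All supports together contain $O(S^{-1/4}D)$ cells.

To choose these sets, consider the following *reference errors*. They are uncorrelated, with covariance $W_0\mathrm{Id}$ on each core interaction and variance $W$ on every other contrast.

On a tile, the core contributes mean square error at most $W_0$ per cell. Extending from the core copies each partner entry a bounded number of times. So the remaining part of the error has mean square $O(W\gamma\log S)$, averaged over the cells of the tile.

We show inductively that the interaction on every rectangle has average mean square error at most $2/K$. Let $E$ be the error on $I\times J$, which has zero row sums. Averaging over all $J_0$ gives a choice with
$$\mathbb E|E\mathbf 1_{J_0}/w|^2\le\frac{4|I|}{wK},\qquad\mathbb E|E_{I\times J_0}|^2\le\frac{4w|I|}K. \tag{4}$$
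Choose $J_0'$ in the same way.

The merging contrasts estimate the differences between the row means of $\tau$ over $J_0$ and $J_0'$, modulo a constant. The estimated interactions convert these into differences between row means over $J$ and $J'$. By Lemma 4.8 and (4), the total mean square error of those differences is $O(|I|(W/M+1/(wK)))$. They determine the remaining orthogonal component of the interaction on $I\times(J\cup J')$. So a merge adds $O(Ws^{-1/4})$ to the average mean square error.

These increments sum to $O(WS^{-1/4})$. Since $W_0\le1.1/K$ and $W(\gamma\log S+S^{-1/4})=O(\theta^3\log S)/K$, the induction is complete. We now have a basis of $L$. Under the reference errors, the error in $\tau$ is $E_0+E_1$, where $E_0$ consists of the core errors and
$$\mathbb E\,E_0(e)^2\le W_0\ \text{ for every cell }e,\qquad\mathbb E|E_1|^2=O(\theta^3\log S)/p. \tag{5}$$

**Step 3. Batches.** There are three kinds.

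*Core batches.* Each core is a grid of density $1/\ell$, with degrees $k_1,k_2$. List the tiles $I_a\times J_{a+j}$, with subscripts modulo $g$, in the order of $j$ and then $a$. Cut the list into $\lceil(1+2\theta)g\rceil$ segments of nearly equal length. The cores of one segment form a batch. They have disjoint rows and disjoint columns, and they leave at least $\theta g$ parts unused on each side.

*Small batches.* A small contrast $z$ is controlled by a sign $\chi$. The block contains the cells where $\chi z=1$. At each point of $V_j$, distribute the small contrasts evenly among $\max(1,\lfloor k_j/4\rfloor)$ piles. By (F2), a contrast shares a pile or a cell with $O(\gamma/p)$ others. Greedy colouring gives $O(\gamma/p)$ batches that respect the degree bounds and have disjoint cells. Split each into a bounded number of batches using at most $cK$ edges.

*Merging batches.* At scale $s$, colour the vectors $u$ of a merge with $O(M)$ colours so that each colour has disjoint supports. Split the colours into $O(Ms/w)=O(s^{1/2})$ classes, each covering at most $2wk_2$ rows.

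A class is controlled by signs $\chi_u$. A row $i$ in the support of $u$ goes *left* if $\chi_uu_i=1$, and *right* otherwise. Add fixed rows of $I$ so that exactly $wk_2$ rows go each way. Join each left row to one column of $J_0$, uniformly at random subject to all these columns having degree $k_2$. Treat the right rows and $J_0'$ likewise. These random choices are independent in different runs. The degrees depend neither on them nor on the signs.

The merges of a stage split into $O(1/(sp))$ families, each having disjoint rows and disjoint columns. A batch takes at most one class from each merge of one family. The stage needs $O(s^{-1/2}/p)$ batches, each using $O(s^{-1/4}K)$ edges.

The total number of batches is $B=O(\gamma/p)$.

**Step 4. Completing the blocks.** Give each batch $2m$ switches, called its *ballast*, which avoid all supports. Each such switch is withdrawn from the ordinary contrasts of its small batch and is used as ballast only once. We choose them greedily, respecting the degree bounds and keeping the cells within a batch disjoint.

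Begin with the core batches. The tiles formed by the unused parts contain at least a constant times $\theta^2\gamma D$ switches. Only $O(S^{-1/4}D)$ meet a support or have already been taken. By (F2), $O(\gamma Dm/K)$ meet a point whose degree has reached its bound. So a choice remains if $c$ is small.

For the other batches, all $\Theta(\gamma D)$ switches are candidates. The supports, earlier choices, shared cells and degree bounds exclude respectively
$$O(S^{-1/4}D),\quad O(\theta^2\gamma D),\quad O(K),\quad O(c\gamma D)$$
of them. Again a choice remains.

Each batch now uses at most $(1-\theta/2)K$ edges. Complete its degrees by a fixed *filler* graph. The filler must avoid the cells that the batch can use, all pendant cells, and all earlier fillers. These occupy a fraction $O(\gamma)$ of each row and column, so Lemma 4.7 applies.

In every run, exactly $m$ ballast switches will have sign $+1$. The ballast can therefore be regarded as a grid $(2,2m,1/2)$. Every other sign is a grid $(2,2,1/2)$. For each batch, Theorem 4.6 chooses the core blocks and signs with accuracy $1/(2S)$.

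The number of runs it requires is exactly the number of contrasts in the batch, since the ballast contributes $2m-1$ dimensions and the constant contributes one. So the batches require $d$ runs in all. Divide the other $N-d$ runs evenly among the core batches. Every batch has at least $2m$ runs, and every core batch has at least $(1-O(\theta))N/g$.

In batch $\beta$ the blocks have the form
$$x_t=\bar x_\beta+(\text{interactions of the core blocks})+\tfrac12\sum_z\chi_{t,z}z+\zeta_t. \tag{6}$$
Here $\bar x_\beta$ is a fixed nonnegative matrix with the same row and column sums as a block, and $z$ runs over the other contrasts of the batch, including the ballast. The term $\zeta_t$ is the deviation of the random assignments from their mean. It has zero row and column sums on each $I\times J_0$ and $I\times J_0'$. Moreover,
$$\sum_\beta\bar x_\beta(e)=O(1)\quad\text{for every cell }e. \tag{7}$$
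Indeed, the cores, fillers and small contrasts contribute $O(1)$, and a stage contributes $O(s^{1/2}/w)$.

**Step 5. Estimation within batches.** Let $f_\beta$ be the mean of $\langle z,\tau\rangle$ over the ballast of batch $\beta$. Let $T_\beta$ be the indicator matrix of the pendant cells of this ballast. Put
$$\tau'=\tau-\sum_\beta f_\beta PT_\beta.$$
By (F3), and because ballast avoids the supports, $\tau'$ has the same contrasts as $\tau$, except that each ballast is centred. We estimate the contrasts of $\tau'$ and the batch means $b_\beta=\langle\bar x_\beta,\tau\rangle$.

In core batches and small batches $\zeta_t=0$, and we use least squares. By (3), the joint error covariance of the contrasts is at most the reference covariance. For the cores this uses $1/\ell\ge pg$.

Treat the merging batches stage by stage. The matrix $\zeta_t$ is a combination of core contrasts, small contrasts and merging contrasts of earlier stages. No ballast switch occurs in this combination, because its pendant cell lies in no other contrast and $\zeta_t$ vanishes there. Thus $\langle\zeta_t,\tau\rangle$ has already been estimated. Subtract this estimate from $y_t$.

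Conditional on all earlier stages, the errors of these adjusted observations are independent and have mean zero. Their variances are bounded as follows. For a matrix $E$, the variance formula for a random permutation gives variance at most $(2/w)|E_{I\times J_0}|^2$ for the sum of $E$ over the left assignment. By induction, the earlier errors have at most the reference covariance. So (4) bounds the added variance by $\sum_I16|I|/K\le16$.

Least squares therefore again gives at most the reference covariance, if $C_0$ is large enough. Errors from different batches are uncorrelated. Here all moments include the random assignments.

Let $E$ now denote the resulting error in $\tau'$. Each nonnegative quadratic form in $E$ has at most the expectation that it has for $E_0+E_1$ in (5). Each $b_\beta$ is estimated with variance $O(1)$.

**Step 6. Estimation from the batch means.** The cells of $T_\beta$ are used only in batch $\beta$, where $\bar x_\beta=1/2$ on them. Hence
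$$b_\beta-\langle\bar x_\beta,\tau'\rangle=mf_\beta-2mp\sum_{\beta'}f_{\beta'}.$$
Since $pB=O(\gamma)$, the matrix of this system has an inverse of norm at most $2/m$. Solve it with the estimated left sides, and recover $\tau$ from $\tau'$.

The matrices $T_\beta$ have disjoint supports of size $2m$. So the additional error has mean square
$$O(1/m)\sum_\beta\big(1+\mathbb E\langle\bar x_\beta,E\rangle^2\big).$$
By Cauchy–Schwarz, $\langle\bar x_\beta,E\rangle^2\le K\sum_e\bar x_\beta(e)E(e)^2$. Using (5) and (7), the additional mean square error is therefore
$$O(1/m)\big(B+BK^2W_0+K\,\mathbb E|E_1|^2\big)=O(\theta\log S)/p.$$
Altogether,
$$\big(\mathbb E|\hat\tau-\tau|^2\big)^{1/2}\le(DW_0)^{1/2}+O\big((\theta\log S/p)^{1/2}\big).$$

For each outcome of the random assignments, $\hat\tau$ is linear and unbiased. So some outcome has $\Phi^{1/2}$ at most this bound. Finally, $d/(N\lambda)=(1+O(p))D/(Np)$, and this quantity has order $1/p$. Since $\theta\log S\to0$ as $\theta\to0$, the theorem follows. ∎

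## 5 Application to Deep Learning

DropConnect [12] multiplies the weights of a connection layer by a random $(0,1)$-mask. It was proposed in [3] to use the blocks of a design instead, so that no node loses all its connections. For an output layer with squared loss, Theorem 4.6 shows that $d+1$ masks suffice.

**Corollary 5.1.** Fix $\varepsilon\in(0,1/2)$. Let a linear output layer form a grid with $\varepsilon\le p\le1-\varepsilon$ and with $d$ sufficiently large. There are $d+1$ semi-regular masks for this layer whose average squared loss is within a factor $1\pm\varepsilon$ of the average over all semi-regular masks of density $p$. The same masks work for all weights, all preceding layers and all training data.

*Proof.* Each coordinate of a residual is an affine function of the mask. On blocks it can therefore be written as $b+\langle x,\tau\rangle$ with $\tau\in L$. Its mean square over all blocks is $b^2+\lambda|\tau|^2$. Apply (3), and sum over the outputs and the data. ∎

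The corollary does not cover a masked layer followed by a nonlinear activation, and it makes no claim about generalization.
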